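# REGULARIZATION OF CONVEX FUNCTIONS ON GENERIC RIEMANNIAN MANIFOLDS AND ON SURFACES

Claude

*Autonomous unpublished manuscript*

On a Hadamard manifold, the Moreau–Yosida regularization replaces a convex function by a differentiable convex one. We ask whether any convex regularization exists on a complete manifold with no hypothesis on the curvature, a question that goes back to Greene and Wu. Approximation means uniform approximation on each bounded open set, and on the whole manifold when the minimizer set is nonempty and compact. We prove that, for a generic complete metric in any dimension, every convex function can be approximated in this sense by $C^\infty$ convex functions. On every complete surface, $C^1$ approximation is possible, and no modulus of continuity of the gradient can be guaranteed. On a complete surface, $C^\infty$ approximation is possible if the metric is analytic, or if the curvature does not vanish to infinite order along any closed geodesic. In dimension at least three, $C^1$ approximation can fail even for analytic metrics.

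*Keywords:* Convex function; Moreau–Yosida regularization; Smooth approximation; Generic Riemannian metric

*Mathematics Subject Classifications 2020:* 53C20, 52A41, 49J52, 90C25

## 1. INTRODUCTION

Let $M$ be a complete Riemannian manifold and let $f:M\to\mathbb R$ be convex. For $\lambda>0$, the Moreau–Yosida regularization of $f$ is

$$f_\lambda(x)=\inf_{y\in M}\{f(y)+\lambda\rho_x(y)\},\qquad \rho_x(y)=\tfrac12d^2(x,y).\tag{1}$$

Ferreira and Oliveira [7] proved that on a Hadamard manifold the infimum is attained at a single point, and they built the proximal point algorithm on this fact. They closed by asking for the removal of the curvature hypothesis. The algorithm has since been studied beyond Hadamard manifolds, see [5, 11]. The regularization has been harder to carry over. On a Hadamard manifold $f_\lambda$ is convex and $C^1$ [2], but positive curvature can destroy its convexity [2, 11]. This raises the question of whether a nonsmooth convex problem can be approximated by smooth convex problems by any method at all.

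Greene and Wu [8, 9] solved this problem for strongly convex functions and pointed out that their method needs strong convexity. The general case is recorded as open in [2]. Smith [12] found flat manifolds on which global approximation fails. On a complete flat manifold, however, convolution in the universal cover always gives approximation on bounded sets. Azagra [1] obtained global results on $\mathbb R^n$ and on Hadamard manifolds, and noted the lack of results describing the manifolds on which approximation is possible. For the related problem for convex sets, see Bangert [4].

We say that a complete manifold $M$ *admits $C^k$ regularization* if the following hold for every convex $f:M\to\mathbb R$ and every $\varepsilon>0$.

**(R1)** On each bounded open set $V$ there is a $C^k$ convex function $h:V\to\mathbb R$ with $|h-f|\le\varepsilon$.

**(R2)** If the minimizer set of $f$ is nonempty and compact, the same is true with $V=M$.

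Our main result, Theorem 4.1, is that a generic complete metric on any manifold admits $C^\infty$ regularization. A single residual set of metrics serves for all convex functions, and in (R2) the minimizers can be preserved. The proof gives (1) a new role. Although $f_\lambda$ need not be convex, using it as a *conformal factor* makes $e^{Af}$, for large $A$, strongly convex on a given compact set away from the minimizers. A category argument then returns to the original metric.

We next determine the optimal regularity in dimension two. Every complete surface admits $C^1$ regularization (Theorem 5.1). It admits $C^\infty$ regularization if it is analytic, or if its curvature does not vanish to infinite order along any closed geodesic (Theorem 5.2). Section 6 shows that $C^1$ cannot be improved for general surfaces, and that the $C^1$ and analytic statements both fail in every higher dimension.

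The closest work on generic metrics is that of Lytchak and Petrunin [10]. They describe the extreme points of convex sets by a transversality argument, and do not treat smoothing.

## 2. BASIC CONCEPTS

Manifolds are connected and finite dimensional, and metrics are $C^\infty$. A function on an open set is *convex* if it is convex along every geodesic in that set. It is *strongly convex* if it is locally the sum of a convex function and a smooth function with positive definite Hessian.

We recall some facts from [3, 14]. A convex function $f$ is locally Lipschitz. Its subdifferential $\partial f(x)$ is the set of $s\in T_xM$ such that

$$f(\exp_xv)\ge f(x)+\langle s,v\rangle\tag{2}$$

for small $v$. This set is nonempty, compact and convex, and its support function is the directional derivative $f'(x;\cdot)$. The map $\partial f$ is locally bounded and upper semicontinuous. The function is differentiable at $x$ exactly when $\partial f(x)$ is a single point. A differentiable convex function is $C^1$ [2]. If $f$ is defined on all of a complete manifold, then (2) holds for every $v$, so $0\in\partial f(x)$ only at minimizers.

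A *lower support* of a function $F$ at $x$ is a $C^2$ function $\ell$ with $\ell\le F$ near $x$ and $\ell(x)=F(x)$. By (2), each $s\in\partial f(x)$ gives the lower support

$$\ell(y)=f(x)+\langle s,\exp_x^{-1}y\rangle,\qquad \operatorname{grad}\ell(x)=s,\quad \operatorname{Hess}\ell(x)=0.\tag{3}$$

**Lemma 2.1** *Let $F$ be continuous on an open set and let $c\ge0$. Suppose that at each point $F$ has a lower support whose Hessian at that point is at least $c\,g$. Then $F$ is convex, and it is strongly convex if $c>0$.*

*Proof* Let $\gamma$ be a geodesic, $l$ an affine function and $\varepsilon>0$. The function $F(\gamma(t))+\varepsilon t^2-l(t)$ has lower supports with positive second derivative, so it has no interior local maximum. Hence $F\circ\gamma$ is convex. If $c>0$, apply this near $x$ to $F-c'\rho_x$ with $c'>0$ small. ∎

**Theorem 2.1** (Greene–Wu) *Let $F$ be strongly convex on an open set $\Omega$ of a Riemannian manifold, and let $\eta:\Omega\to(0,\infty)$ be continuous. There is $h\in C^\infty(\Omega)$ with $\operatorname{Hess}h>0$ and $F<h<F+\eta$.*

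*Proof* The version with $|h-F|<\eta$ is in [9]. By a partition of unity, choose a smooth $\eta_1$ with $0<\eta_1<\eta/2$ such that $F+\eta_1$ is still strongly convex. Then approximate $F+\eta_1$ within $\eta_1$. ∎

## 3. CONVEX ANALYSIS ON LEVEL SETS

In this section we reduce regularization to a property of individual level sets.

**Definition 3.1** A compact set $Q\subset M$ is *convexifiable* if some smooth function has positive definite Hessian at every point of $Q$.

We use one setting for both (R1) and (R2). The manifold $M$ is complete and $f:M\to\mathbb R$ is convex. For (R1), $D$ is a closed ball containing $V$ in its interior. For (R2), $D=M$. In both cases we add a constant so that $\min_Df=0$.

The restriction $f|_D$ is proper. In case (R2) this holds because $f$ is bounded away from zero on a large sphere about a minimizer, and so grows at least linearly beyond it. No point with $f>0$ is a minimizer. We write $D_c=D\cap f^{-1}(c)$.

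**Lemma 3.1** *Let $h$ be convex on $\operatorname{int}D$, with $|h-f|\le\varepsilon$, and of class $C^k$ where $f>\varepsilon$. Then there is a $C^k$ convex function on $\operatorname{int}D$ within $5\varepsilon$ of $f$.*

*Proof* Take $\chi\circ h$, where $\chi$ is smooth and convex, equals $4\varepsilon$ on $(-\infty,3\varepsilon]$, and is the identity on $[5\varepsilon,\infty)$. ∎

Call a point $x\in D$ *free* if $f(x)>0$ and $x$ belongs to a convexifiable set that is open and closed in $D_{f(x)}$. Let $\Omega$ be the set of free points of $\operatorname{int}D$.

**Proposition 3.1** *The set $\Omega$ is open. For $0<\delta<1/4$ there is a convex function $h$ on $\operatorname{int}D$ such that $|h-f|\le3\delta$ and $h$ is $C^\infty$ with positive definite Hessian on $\Omega$. At each $x\in\operatorname{int}D\setminus\Omega$ it satisfies*

$$h(y)=f(y)+\delta e^{-f(y)}+O(d^2(x,y)).\tag{4}$$

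*Proof* Let $x$ be free, let $c=f(x)$, and let $L\ni x$ be as in the definition. Choose disjoint open sets $U\supset L$ and $U'\supset D_c\setminus L$, and $\psi\in C_c^\infty(M)$, such that $\operatorname{Hess}\psi\ge g$ on $U$ and $\psi=0$ on $U'$. By properness there is $\alpha\in C_c^\infty(0,\infty)$ with $\alpha(c)\ne0$ and

$$D\cap f^{-1}(\operatorname{supp}\alpha)\subset U\cup U'.$$

Every point of $D\cap U\cap f^{-1}(\operatorname{supp}\alpha)$ is free. Hence $\Omega$ is open, and it is covered by countably many sets $U_i\cap\{\alpha_i(f)\neq0\}$, $i\ge1$, of this kind.

Define $P_i(r,y)=\alpha_i(r)^2\psi_i(y)$ on the product $\mathbb R\times M$. For $y\in D$ there are two possibilities. Either $P_i$ vanishes near $(f(y),y)$, or $y$ is a free point of $U_i$ with $f(y)\in\operatorname{supp}\alpha_i$. In the second case the Hessian of $P_i$ at $(f(y),y)$, evaluated on a vector $(a,v)$, is

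$$(\alpha_i^2)''\psi_i\,a^2+4\alpha_i\alpha_i'\,a\,d\psi_i(v)+\alpha_i^2\operatorname{Hess}\psi_i(v,v)\ \ge\ -C_ia^2+\tfrac12\alpha_i^2\|v\|^2$$

for a constant $C_i$. Choose $\delta_i>0$ with $\delta_i\|P_i\|_{C^2}\le2^{-i}\delta$ and with $\delta_iC_i\le2^{-i}\delta e^{-r}$ for $r\in\operatorname{supp}\alpha_i$. Set

$$G(r,y)=r+\delta e^{-r}+\sum_i\delta_iP_i(r,y),\qquad F(y)=G(f(y),y).$$

Then $G$ is $C^2$, $\partial_rG\ge1-2\delta$ for $r\ge0$, and $|F-f|\le2\delta$ on $D$.

With $\ell$ as in (3), the function $y\mapsto G(\ell(y),y)$ is a lower support of $F$ at $x\in D$. The term $\delta e^{-r}$ absorbs all the terms $-\delta_iC_ia^2$. So the Hessian of this support at $x$ is at least

$$\tfrac12\sum_{i:\,x\in U_i}\delta_i\,\alpha_i(f(x))^2\,g.$$

By Lemma 2.1, $F$ is convex on $\operatorname{int}D$ and strongly convex on $\Omega$. If $x$ is not free, then $\sum\delta_iP_i$ and its differential vanish at $(f(x),x)$, so $F$ satisfies (4).

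Now apply Theorem 2.1 on $\Omega$ with $\eta=\delta\min\{1,d^2(\cdot,M\setminus\Omega)\}$, and put $h=F$ off $\Omega$. The function $h$ is continuous and satisfies (4). Since $h\ge F$, the lower supports of $F$ at points outside $\Omega$ also support $h$. Hence $h$ is convex. ∎

## 4. REGULARIZATION FOR GENERIC METRICS

Let $(M,g)$ be complete, let $f:M\to\mathbb R$ be convex, and let $Q\subset\{f>\inf f\}$ be compact. Fix a compact neighborhood $Q'\subset\{f>\inf f\}$ of $Q$. The first part of the next lemma is a local form of [7, Lemma 4.2].

**Lemma 4.1** *For $\lambda$ large, $f_\lambda$ is $C^1$ near $Q'$, and there is $c>0$ such that $df_\lambda(s)\ge c$ for all $x\in Q'$ and $s\in\partial f(x)$.*

*Proof* Let $C$ bound the subgradients on a compact neighborhood of $Q'$. For $x$ in that neighborhood, (2) gives $f(y)\ge f(x)-Cd(x,y)$ for all $y$. So the infimum in (1) is attained, and only within distance $2C/\lambda$ of $x$.

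For $\lambda$ large, uniformly in $x$, the ball of that radius is convex and $\rho_x$ is smooth and strongly convex on it. Hence the minimizer $p_\lambda(x)$ is unique, and therefore continuous in $x$. Differentiating a minimum with a unique minimizer shows that $f_\lambda$ is $C^1$, with

$$\operatorname{grad}f_\lambda(x)=-\lambda\exp_x^{-1}p_\lambda(x).$$

For $x\in Q'$ we have $p_\lambda(x)\ne x$, because $0\notin\partial f(x)$. By (2) and the minimality of $p_\lambda(x)$,

$$df_\lambda(s)\ge\lambda\big(f(x)-f(p_\lambda(x))\big)\ge\lambda^2\rho_x(p_\lambda(x))>0.$$

The last expression is continuous on the compact set $Q'$. ∎

**Lemma 4.2** *Let $\varphi\in C_c^\infty(M)$ be sufficiently $C^1$-close to $f_\lambda$ on $Q'$. Then $Q$ is convexifiable for the metric $e^{2t\varphi}g$, for every $t>0$.*

*Proof* We may assume that $d\varphi(s)\ge c/2$ for all subgradients $s$ at points of $Q'$. The Hessian of the new metric is

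$$\operatorname{Hess}_t\ell=\operatorname{Hess}\ell-t(d\varphi\otimes d\ell+d\ell\otimes d\varphi)+t\,d\varphi(\operatorname{grad}\ell)\,g.$$

Let $\ell$ be the support (3) at $x\in Q'$, and let $A>0$. Then $e^{A\ell}$ is a lower support of $e^{Af}$ at $x$, and

$$\frac{\operatorname{Hess}_te^{A\ell}(v,v)}{Ae^{Af(x)}}=A\langle s,v\rangle^2-2t\,d\varphi(v)\langle s,v\rangle+t\,d\varphi(s)\|v\|^2\ge\Big(\frac{tc}2-\frac{t^2\|d\varphi\|^2}{A}\Big)\|v\|^2.$$

For $A$ large, Lemma 2.1 shows that $e^{Af}$ is strongly convex on $\operatorname{int}Q'$ in the new metric. Theorem 2.1 now gives a smooth function with positive definite Hessian on $Q$. ∎

Give the set $\mathcal M$ of complete metrics on $M$ the Whitney $C^\infty$ topology. It is open in the space of all metrics, and it is a Baire space. The same holds for the complete metrics within a conformal class. We can now prove the main result.

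**Theorem 4.1** *There is a dense $G_\delta$ set of metrics in $\mathcal M$ for which $M$ admits $C^\infty$ regularization. For these metrics, the function $h$ in (R2) can be chosen with the same minimum value and the same minimizers as $f$, and with positive definite Hessian at every other point. The same statements hold within the complete metrics of any conformal class.*

*Proof* For a compact set $Q$, let $\mathcal A(Q)$ be the set of metrics for which $Q$ is convexifiable. This set is open, because the Hessian of a fixed function depends continuously on the 1-jet of the metric. Its boundary $\partial\mathcal A(Q)$ is therefore closed and nowhere dense.

Fix a countable base of relatively compact open sets of $M$, and let $\mathcal Q$ be the family of finite unions of their closures. Then

$$\mathcal R=\mathcal M\setminus\bigcup_{Q\in\mathcal Q}\partial\mathcal A(Q)$$

is a dense $G_\delta$ set. We claim that each $g\in\mathcal R$ has the following property.

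**(P)** For every convex $f:M\to\mathbb R$, every compact subset of $\{f>\inf f\}$ is convexifiable.

Such a subset lies in some $Q\in\mathcal Q$ with $Q\subset\{f>\inf f\}$. By Lemma 4.2, $e^{2t\varphi}g\in\mathcal A(Q)$ for all $t>0$. These metrics tend to $g$ as $t\to0$, since $\varphi$ has compact support. Thus $g$ lies in the closure of $\mathcal A(Q)$ but not in its boundary, so $g\in\mathcal A(Q)$. This proves (P). Only conformal changes were used, so the argument also applies within a conformal class.

Now assume (P). In the setting of Section 3, every point of $D$ with $f>0$ is free. Proposition 3.1 and Lemma 3.1 then give (R1) and (R2).

For the remaining assertion, take $D=M$ and put $h_0=h-\delta$, with $h$ from Proposition 3.1. By (4), at each minimizer of $f$ the function $h_0$ vanishes and has $0$ as a subgradient. Hence $h_0\ge0$. The zero set of $h_0$ contains every geodesic joining two of its points, and $h_0$ is strongly convex on $\{f>0\}$. So $h_0$ has no other zeros.

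Let $\chi_j$ be smooth and convex, vanishing exactly on $(-\infty,\delta/j]$, with $|\chi_j(r)-r|\le2\delta$ for $r\ge0$. Each $\chi_j\circ h_0$ is $C^\infty$. Choose weights $w_j>0$ with sum $1$, decreasing so fast that $\sum w_j\,\chi_j\circ h_0$ converges in $C^\infty$ on compact sets. The sum is convex, lies within $5\delta$ of $f$, and has the required properties. ∎

The conclusion is also typical in the sense of measure. Fix a complete metric $g$, and a sequence $\varphi_j\in C_c^\infty(M)$ that is dense in $C^1(M)$ for $C^1$ convergence on compact sets. Choose $a_j>0$ with $\sum a_j\|\varphi_j\|_{C^j}<\infty$.

**Corollary 4.1** *Let $\tau_j$ be independent and uniformly distributed in $[-1,1]$. Almost surely, the complete metric $g_\tau=\exp(2\sum a_j\tau_j\varphi_j)\,g$ admits $C^\infty$ regularization.*

*Proof* For $Q\in\mathcal Q$ and $j\ge1$, let $B(Q,j)$ be the set of $\tau$ such that $g_\tau\notin\mathcal A(Q)$ but $e^{2t\varphi_j}g_\tau\in\mathcal A(Q)$ for all $t>0$. This is a $G_\delta$ set. It meets each line parallel to the $j$-th axis in at most one point, so it is null by Fubini's theorem. By Lemma 4.2, (P) holds outside the union of these countably many sets. ∎

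## 5. REGULARIZATION ON SURFACES

In this section $M$ is a complete surface with Gaussian curvature $K$, and $f:M\to\mathbb R$ is convex.

### 5.1. Level Curves

Near a point where $0\notin\partial f$, some smooth vector field has positive inner product with all subgradients. The function $f$ increases strictly along its integral curves. Hence every level set above $\inf f$ is a topological curve, possibly disconnected.

A convex function is constant on every closed geodesic. So a closed geodesic meeting $\{f>\inf f\}$ is an embedded circle and is a component of a level curve. The next lemma is close to the Key Lemma of [10]; we give a direct proof.

**Lemma 5.1** *Let $h$ be convex near a closed geodesic $\Gamma$, with $0\notin\partial h$ on $\Gamma$. There are a continuous unit normal $\nu$ and constants $0<m_-\le m_+$ such that $\partial h=[m_-,m_+]\nu$ along $\Gamma$. Moreover, $K=0$ on $\Gamma$.*

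*Proof* Subgradients are normal to $\Gamma$. So the formula holds with $m_\pm$ depending on the arc length $\theta$, and $\nu$ is continuous by upper semicontinuity.

Let $y\nu$ be a Jacobi field along an arc of $\Gamma$, so that $y''+Ky=0$, and let $\gamma_\varepsilon$ be a corresponding variation through geodesics. The convex functions $(h\circ\gamma_\varepsilon-h|_\Gamma)/\varepsilon$ converge to $h'(\Gamma;y\nu)$ as $\varepsilon\downarrow0$. Applying this to $y$ and $-y$, we find that $ym_+$ is convex and $ym_-$ is concave on any interval where $y\ge0$.

Taking $y>0$ shows that $m_\pm$ are continuous. Next take $y(\theta_0)=0$ and $y'(\theta_0)=\pm1$, so that $|y(\theta)|=|\theta-\theta_0|+O(|\theta-\theta_0|^3)$. Convexity gives

$$m_+(\theta)\ge m_+(\theta_0)-C|\theta-\theta_0|^2.$$

Exchanging $\theta$ and $\theta_0$ shows that $m_+'=0$. The argument for $m_-$ is the same. Finally, every positive solution $y$ is now both convex and concave, so $K=0$. ∎

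The following proof uses Hahn–Banach duality in the manner of Sullivan [13].

**Lemma 5.2** *Let $c>\inf f$. A compact set $L\subset f^{-1}(c)$ that contains no closed geodesic is convexifiable.*

*Proof* Suppose that $L$ is not convexifiable. On the unit tangent bundle over $L$, the functions $v\mapsto\operatorname{Hess}\psi(v,v)$ form a linear space containing no strictly positive function. Hence there is a probability measure $\mu$ on that bundle with

$$\int\operatorname{Hess}\psi(v,v)\,d\mu=0\quad\text{for all }\psi\in C^\infty(M).\tag{5}$$

Let $S\subset L$ be the projection of its support. Fix $p\in S$ and $s\in\partial f(p)$, and let $B$ be a small convex disc of radius $r$ about $p$. Let $q,q'$ be the endpoints of the diameter orthogonal to $s$. By (2), $f>c$ on the open semicircle of $\partial B$ on the side of $s$, so this semicircle misses $S$. We claim that $q,q'\in S$.

Suppose that $q\notin S$. Extend the semicircle slightly past $q$ to a point $q_1$, keeping it disjoint from $S$. Take Fermi coordinates $(x,y)$ along the geodesic chord from $q'$ to $q_1$, with origin on the chord and $y>0$ on the side containing $q$. Then $y(p)>0$, and $S\cap\partial B\subset\{y\le0\}$.

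The metric is $E^2dx^2+dy^2$, with $E=1+O(y^2)$, $E_x=O(y^2)$ and $E_y=O(y)$. Put $\psi_0=y^2(1+Ax^2)$. If $A\ge1$ and $Ar\le1$, its covariant second derivatives on $B$ satisfy

$$(\psi_0)_{;yy}\ge2,\qquad(\psi_0)_{;xy}=O(y),\qquad(\psi_0)_{;xx}=(2A+O(1))y^2,$$

with constants depending only on the metric near $p$. Fix $A$ large. Then, for all small $r$, $\operatorname{Hess}\psi_0>0$ on $B\cap\{y>0\}$.

Let $\chi$ be smooth and convex, vanishing exactly on $(-\infty,\psi_0(p)/2]$. Define $\psi=\chi(\psi_0)$ on $\bar B\cap\{y>0\}$ and $\psi=0$ on the rest of $\bar B$. Its support meets $S$ in a compact subset of the open disc. Multiply $\psi$ by a cutoff supported in $B$ and equal to $1$ near that subset. The resulting function has nonnegative Hessian on $S$ and positive definite Hessian near $p$. This contradicts (5) and proves the claim.

The claim holds for all small $r$, so $S$ contains a geodesic segment centered at $p$. Since $S$ lies in a topological curve, it coincides with that segment near $p$. The nonempty compact set $S$ is therefore a union of closed geodesics, contrary to the hypothesis. ∎

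We return to the setting of Section 3. For $c>0$, only finitely many components of $f^{-1}(c)$ meet $D_c$. Lemma 5.2 thus gives:

$$\text{a point of }D\cap\{f>0\}\text{ is free unless it lies on a closed geodesic contained in }D.\tag{6}$$

For $\delta>0$, let $Z_\delta$ be the union of the closed geodesics contained in $D\cap\{f\ge\delta\}$. This set is closed. Indeed, a limit of such geodesics is a complete geodesic in a compact part of a level curve, and is therefore closed.

### 5.2. Regularization of Class $C^1$

By (6) and Lemma 5.1, it remains to remove the jumps $m_-<m_+$ along closed geodesics.

**Lemma 5.3** *There is a convex $\tilde f:M\to\mathbb R$ that is differentiable at every point of $Z_\delta$, with $|\tilde f-f|\le\delta$. It equals $f$ where $f\le\delta/2$, and is positive where $f>0$.*

*Proof* Let $\Gamma\subset Z_\delta$ be a closed geodesic at level $c$. In a thin tubular neighborhood of $\Gamma$, the slope of $f$ along the normal geodesics lies between two positive constants. Take a small open interval $T$ with $c\in T\subset(\delta/2,\infty)$, and let $R$ be the part of the tube where $f\in T$.

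The level sets of $f$ in $R$ are circles, each meeting every normal geodesic once. We call them the *leaves* of $R$. They are components of level sets of $f$, so every closed geodesic meeting $R$ is a leaf.

Fix a compact interval $T'\subset T$ with $c$ in its interior. Consider the leaves with level in $T'$ that are geodesics and have $m_-<m_+$. For each of them, $m_-/m_+$ is the ratio of the left and right slopes of $f$ along one fixed normal geodesic. Since $f$ is convex along that geodesic, these leaves form a countable family $\Gamma_j$. Their levels $c_j$ and ratios $\vartheta_j=m_-/m_+$ satisfy $\prod_j\vartheta_j>0$. Define

$$\Psi(r)=\int_0^r\prod_{c_j<\sigma}\vartheta_j\,d\sigma .$$

This function is increasing, concave and bi-Lipschitz, and it is affine on each side of $T'$.

We claim that $\Psi\circ f$ is convex on $R$. Suppose first that only finitely many factors are used. Away from the corresponding leaves, $\Psi\circ f$ is locally an increasing affine function of $f$. A geodesic meeting $\Gamma_j$ either runs along it or crosses it transversally. At a crossing, the two one-sided derivatives of $\Psi\circ f$ agree, because $m_\pm$ are constant along $\Gamma_j$. This proves convexity for finite products, and the claim follows by passing to the limit.

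Let $\Phi$ be the convolution of the convex function $\Psi^{-1}$ with an even mollifier of small support. Then $\Lambda=\Phi\circ\Psi$ is increasing, bi-Lipschitz and as close to the identity as we wish. It equals the identity outside a compact subset of $T$.

Replace $f$ on $R$ by $\Lambda\circ f=\Phi(\Psi\circ f)$. The new function is convex on $M$ and differentiable along every geodesic leaf whose original level is in $T'$. No new jump appears on any closed geodesic, since $\Lambda$ is differentiable away from the $c_j$.

The set $Z_\delta$ is closed and $f$ is proper on it. So it is covered by the sets $R\cap f^{-1}(\operatorname{int}T')$ of a locally finite family of such regions $R$. A leaf of one region is either a leaf of another or disjoint from it. Hence a replacement preserves the leaves of every region, and keeps the slopes along its normal geodesics between positive constants. We may therefore treat the regions one after another, with total error at most $\delta$. ∎

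**Theorem 5.1** *Every complete surface admits $C^1$ regularization.*

*Proof* Apply Proposition 3.1 to $\tilde f$. We get a convex $h$ on $\operatorname{int}D$ with $|h-f|\le4\delta$. By (6), $h$ is smooth on $\operatorname{int}D\cap\{f>\delta\}\setminus Z_\delta$. By (4), it is differentiable on $Z_\delta\cap\operatorname{int}D$, with nonzero gradient. Thus $h$ is $C^1$ where $f>\delta$, and Lemma 3.1 applies. ∎

### 5.3. Regularization of Class $C^\infty$

The next estimate is used both here and in Section 6. Consider a metric $a^2du^2+b^2d\theta^2$ near $[0,u_0]\times S^1$, and a $C^1$ convex function $h$ there. Put

$$p=h_\theta/b,\qquad q=h_u/a,$$

and let $\omega_q$ be the modulus of continuity of $q$. Fix a nonzero $\beta\in C_c^\infty(0,1)$ with $0\le\beta\le1$.

**Lemma 5.4** *There is a constant $C$ with the following property. Let $T=[\sigma,\sigma+\eta]\subset[0,u_0]$, $\zeta(u)=\beta((u-\sigma)/\eta)$ and $k=\max_{T\times S^1}|b_u|$. For every smooth $w(\theta)$ with $|w|\le1$,*

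$$\Big|\iint\zeta\,w\,\frac{a_\theta\,q}{b}\,du\,d\theta\Big|\le C\Big(k+\sqrt{k\eta\,(\omega_q(\eta)+\eta)}\Big).\tag{7}$$

*Proof* We first check that the distributional Hessian $H$ of $h$ is positive semidefinite. In coordinates, the geodesic with initial data $(x,v)$ is $\gamma(t)=x+tv-\frac12t^2\Gamma_x(v,v)+O(t^3)$, where $\Gamma_x$ denotes the Christoffel symbols. Convexity and the continuity of $dh$ give, locally uniformly in $x$,

$$h(x+tv)+h(x-tv)-2h(x)\ge t^2dh(\Gamma_x(v,v))+o(t^2).$$

Thus $H(v,v)\ge0$ for each constant vector $v$, and the components of $H$ are measures. They are

$$\frac{H_{uu}}a=q_u+\frac{a_\theta p}b,\qquad\frac{H_{u\theta}}b=p_u-\frac{a_\theta q}b,\qquad\frac{H_{\theta\theta}}b=p_\theta+\frac{b_uq}a.\tag{8}$$

The last formula gives $p_\theta\ge-Ck$ on $T\times S^1$. Since $p$ vanishes somewhere on each circle, $|p|\le Ck$ there. The same formula gives $\iint\zeta H_{\theta\theta}\le Ck\eta$.

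Integrate the first formula by parts, subtracting $q(\sigma,\theta)$ from $q$. This gives $\iint\zeta H_{uu}\le C(\omega_q(\eta)+\eta)$.

By the middle formula, the left side of (7) is at most $\iint|\zeta'p|+C\iint\zeta|H_{u\theta}|$. The first term is at most $Ck$. The Cauchy–Schwarz inequality for the positive semidefinite measure $H$ bounds the second. ∎

**Lemma 5.5** *Let $\Gamma$ be a simple closed geodesic. Suppose that some $C^1$ convex function $h$, defined near $\Gamma$, has nonzero gradient on $\Gamma$. Let $t$ be the signed distance from $\Gamma$, increasing with $h$. If $K$ does not vanish to infinite order at every point of $\Gamma$, there is a $C^\infty$ convex function $\phi=t+O(t^2)$ near $\Gamma$.*

*Proof* We use a foliation by curves of constant curvature, a device familiar from rigidity theorems such as [6]. By Lemma 5.1, $K=0$ on $\Gamma$. So the geodesic curvature of the graph $t=z(\theta)$ has linearization $-z''$ at $z=0$. The map

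$$(z,\kappa)\mapsto(-z''-\kappa,\ \text{mean of }z)$$

is an isomorphism from $C^2(S^1)\times\mathbb R$ onto $C^0(S^1)\times\mathbb R$. The implicit function theorem and ODE regularity give a smooth family of graphs $z_u$ with mean $u$ and constant geodesic curvature $\kappa(u)$. Moreover, $\partial_uz_u=1$ at $u=0$.

These graphs foliate a neighborhood of $\Gamma$, and $u=t+O(t^2)$. Using their orthogonal trajectories, write the metric as $a^2du^2+b^2d\theta^2$. Then $b_u=\kappa(u)ab$. Integrating the last formula of (8) in $\theta$ gives $\kappa(u)\oint bq\,d\theta\ge0$. Since $q>0$ near $\Gamma$, we get $\kappa\ge0$. As $\kappa(0)=0$, it follows that $\kappa=O(u^2)$.

We claim that, for every integer $l\ge2$,

$$\kappa=O(|u|^l)\quad\text{implies}\quad a_\theta^2=O(|u|^l).\tag{9}$$

This is clear if $a_\theta$ vanishes to infinite order along $\Gamma$. Otherwise $a_\theta=u^in(\theta)+O(|u|^{i+1})$ with $n\not\equiv0$. Apply (7) with $\sigma=0$ and $w=n/\max|n|$, and let $\eta\to0$. The left side is at least a positive multiple of $\eta^{i+1}$, while the right side is $o(\eta^{(l+1)/2})$. Hence $2i>l-1$, which proves (9).

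Now recall that

$$K=-\frac1{ab}\big[(b_u/a)_u+(a_\theta/b)_\theta\big].$$

If $\kappa$ vanished to infinite order at $0$, then by (9) so would $K$ along $\Gamma$. Therefore $\kappa$ has finite order, and (9) gives $a_\theta^2\le C\kappa$ near $\Gamma$.

Put $\phi=(e^{Au}-1)/A$. Its Hessian is

$$e^{Au}\begin{pmatrix}A-a_u/a&-a_\theta/a\\-a_\theta/a&\kappa b^2/a\end{pmatrix},$$

which is positive semidefinite for $A$ large. ∎

**Theorem 5.2** *Let $M$ be a complete surface. Suppose that no closed geodesic consists entirely of points at which $K$ vanishes to infinite order. Then $M$ admits $C^\infty$ regularization. Every complete real analytic surface admits $C^\infty$ regularization.*

*Proof* Each closed geodesic in $\{f>\inf f\}$ has a neighborhood that meets no other closed geodesic. Otherwise geodesic leaves would accumulate on it. By Lemma 5.1, zeros of $K$ would then accumulate on each of its normal geodesics, and $K$ would vanish to infinite order along it.

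In particular there are only countably many such geodesics. In case (R1), choose the radius of $D$ so that those contained in $D$ lie in $\operatorname{int}D$.

Let $h$ be the function constructed in the proof of Theorem 5.1, before Lemma 3.1 is applied. The set $Z_{2\delta}$ consists of geodesics $\Gamma_j$, finitely many below each level. Let $c_j$ be the value of $h$ on $\Gamma_j$, and let $m_j>0$ be its constant normal derivative there. Near $\Gamma_j$ we have $h\ge c_j+m_jt$, and Lemma 5.5 gives a smooth convex function $\phi_j$ with $|\phi_j-t|\le B_jt^2$.

Choose a smooth convex function $\Lambda$ such that

$$\tfrac12\le\Lambda'\le1,\qquad|\Lambda(r)-r|\le\delta\ \text{ for }r\ge-1,\qquad m_j\Lambda''(c_j)>2B_j.$$

Such a function is obtained by adding to $r$ small multiples of very fine smoothings of the functions $\max\{c_j-r,0\}$. Put $\tilde\phi_j=\Lambda(c_j)+\Lambda'(c_j)m_j\phi_j$. Then $\Lambda\circ h=\tilde\phi_j$ on $\Gamma_j$, and Taylor's formula gives $\Lambda\circ h>\tilde\phi_j$ on the rest of a thin closed collar of $\Gamma_j$. We take these collars pairwise disjoint and meeting no other closed geodesic.

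Let $\max_\varepsilon$ be a regularized maximum [1, Lemma 1]. It is smooth, convex and nondecreasing in both arguments. It lies within $\varepsilon$ of the maximum, and equals it when the arguments differ by at least $\varepsilon$. On the $j$-th collar, replace $\Lambda\circ h$ by

$$\max\nolimits_{\varepsilon_j}\{\Lambda\circ h,\ \tilde\phi_j+2\varepsilon_j\}.$$

For $\varepsilon_j$ small, this equals $\tilde\phi_j+2\varepsilon_j$ near $\Gamma_j$ and equals $\Lambda\circ h$ near the boundary of the collar. The resulting convex function is within $6\delta$ of $f$, and it is smooth where $f>2\delta$. Lemma 3.1 proves the first assertion.

An analytic surface that violates the hypothesis is flat and has a closed geodesic. If it is compact, its convex functions are constant. Otherwise it is a flat cylinder or Möbius band. A convex function is then a convex function of the height, even in the Möbius case. Such a function of one variable is a uniform limit of smooth convex functions [1, Theorem 1], which can be symmetrized. ∎

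## 6. SHARPNESS OF THE RESULTS

Let $\omega$ be a modulus of continuity, that is, a concave increasing function with $\omega(0+)=0$. A function is of class $C^{1,\omega}$ if its first derivatives locally have modulus of continuity $O(\omega)$.

Both proofs below use the following observation. Let $f$ be convex on a complete manifold, and let $h$ be convex near $\{f\le c\}$. This set contains every geodesic joining two of its points. So any critical point of $h$ in it minimizes $h$ over it.

**Theorem 6.1** *For every modulus $\omega$ there are a complete metric on $\mathbb R^2$, a proper $C^1$ convex function $f\ge0$, and numbers $c_i\to\infty$, with the following property. Every convex function of class $C^{1,\omega}$ near $\{f\le c_i\}$ is constant on that set. In particular, both (R1) and (R2) fail in the class $C^{1,\omega}$.*

*Proof* For $j\ge1$ choose $\eta_j>0$ with $\omega(\eta_j)+\eta_j\le4^{-j}$, and put

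$$\varepsilon_j=\eta_j^{\,j},\qquad A_j=2^{-j}/\eta_j.$$

For integers $i,j\ge1$ let $T_{ij}=[i+2^{-j},\,i+2^{-j}+\eta_j]$, and let $\zeta_{ij}$ be the associated bump function of Lemma 5.4.

In polar coordinates $(u,\theta)$ define the metric $a^2du^2+b(u)^2d\theta^2$ as follows. For $u\le1$ take $a=1$ and $b$ smooth and nondecreasing, with $b=u$ near $0$ and $b$ constant near $1$. For $u\ge1$ take

$$a=1+\sum_{i,j}\varepsilon_j\zeta_{ij}(u)\cos\theta,\qquad bb'=\sum_{i,j}\frac{\varepsilon_j^2}{A_j}\zeta_{ij}(u)^2.$$

The terms have disjoint supports, and all their derivatives tend to zero as $j\to\infty$. So the metric is smooth. It is complete because $a\ge1/2$. The circles $u=i$ are closed geodesics.

Choose a locally integrable $\mu\ge0$ on $[1,\infty)$, continuous away from the integers, with $\mu\ge A_j+|a_u|/a$ on $T_{ij}$. This is possible because $\sum_j(A_j\eta_j+\varepsilon_j)<\infty$. Let $\Phi$ be the $C^1$ function with $\Phi=u^2$ on $[0,1]$ and $\Phi'(u)=2\exp\int_1^u\mu$ for $u\ge1$. Put $f=\Phi(u)$ and $c_i=\Phi(i)$.

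The function $f$ is convex for $u<1$. For noninteger $u>1$,

$$\operatorname{Hess}f=\Phi'\begin{pmatrix}\mu-a_u/a&-a_\theta/a\\-a_\theta/a&bb'/a^2\end{pmatrix}\ge0.$$

Every geodesic other than the circles $u=i$ crosses them transversally. Since $f$ is $C^1$, it is convex everywhere.

Let $h$ be convex and of class $C^{1,\omega}$ near the disc $\{u\le i\}$, and suppose that it is not constant on the disc. A maximum point of $h$ on the disc cannot be critical, so it lies on the boundary circle. The function $h$ is constant on that circle, so all its points are noncritical maximum points. Hence $q=h_u/a$ has a positive lower bound near $u=i$.

Apply (7) on $T_{ij}$, for $j$ large, with $w=\sin\theta$. The left side is at least $c\,\varepsilon_j\eta_j$, with $c>0$ independent of $j$. Also $k\le C\varepsilon_j^2/A_j$ and $\omega_q(\eta_j)+\eta_j\le C4^{-j}$. Dividing by $\varepsilon_j\eta_j$ gives

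$$c\le C\big(2^j\varepsilon_j+2^{-j/2}\big),$$

which is false for large $j$. ∎

**Theorem 6.2** *For each $n\ge3$ there is a complete real analytic metric on $\mathbb R^n=\mathbb R^{n-1}\times\mathbb R$ for which $f(x,z)=\max\{|x|,|z|\}$ is convex and the following holds. For $c=\pi/2+i\pi$, $i=0,1,\dots$, every differentiable convex function near $\{f\le c\}$ is constant on that set. In particular, every differentiable convex function on this manifold is constant.*

*Proof* Put

$$a(t)=\Big(\int_0^t\cos^2\tau\,d\tau\Big)^2,\qquad b(t)=\Big(\int_0^t\cos^6\tau\,d\tau\Big)^2.$$

Write $r=|x|$ and $\Delta=a(r)-a(z)$, and let $g_S$ be the round metric of $S^{n-2}$. Define

$$g=dr^2+dz^2+W(r,z)\,g_S,\qquad W=b(r)+b(r)^2\Delta^2.$$

The function $(W-r^2)/r^4$ is analytic in $(r^2,z)$, and $r^4g_S=r^2|dx|^2-\langle x,dx\rangle^2$. Hence $g$ is analytic on $\mathbb R^n$. It is complete because $f$ is proper and 1-Lipschitz.

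We have $\operatorname{Hess}r=\frac12W_r\,g_S$ and $\operatorname{Hess}z=\frac12W_z\,g_S$, where

$$W_r=b'(r)\big(1+2b(r)\Delta^2\big)+2b(r)^2a'(r)\Delta,\qquad W_z=-2b(r)^2a'(z)\Delta.$$

Thus $W_r\ge0$ where $r\ge|z|$, and $zW_z\ge0$ where $|z|\ge r$. On the axis, $\operatorname{Hess}z=0$. At every point, therefore, one of $r$, $z$, $-z$ is a lower support of $f$ with nonnegative Hessian. By Lemma 2.1, $f$ is convex.

Near $t=c$, the difference $a(t)-a(c)$ has exact order $3$ and $b(t)-b(c)$ has order $7$. This has two consequences. First, the hypersurfaces $\{r=c\}$ and $\{z=c\}$ are totally geodesic. Second, on each of them $W$ has a strict local minimum at $t=c$, where $t$ denotes the remaining coordinate, $z$ or $r$.

Let $h$ be differentiable and convex near $\{f\le c\}$. It is constant on the totally geodesic sphere $\Sigma=\{r=z=c\}$. Take a point of either hypersurface, near $\Sigma$ but not on it. By Clairaut's relation, a unit speed geodesic of that hypersurface starts at this point, heads toward $\Sigma$, and satisfies

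$$\dot t^{\,2}=1-W(c,c)/W.$$

It approaches $\Sigma$ as time tends to infinity. Along it $h$ is convex and converges, so $h$ is nonincreasing. Thus $h\ge h|_\Sigma$ near $\Sigma$ on both hypersurfaces.

The tangent spaces of the two hypersurfaces together span the tangent space of $\mathbb R^n$, so $dh=0$ on $\Sigma$. By symmetry, $dh=0$ also on $\{r=c,\ z=-c\}$. All these points minimize $h$ over $\{f\le c\}$.

Finally, each point of $\{f\le c\}$ lies in a square $\{(te,z):|t|,|z|\le c\}$ with $|e|=1$. This square is flat and totally geodesic, and its four vertices are minimizers. Hence $h$ equals its minimum value on the whole square. ∎

**Corollary 6.1** *On the manifold of Theorem 6.2, let $F$ be any nonconstant convex function. Then $F_\lambda$ is not convex for any $\lambda>0$.*

*Proof* By (2), the infimum defining $F_\lambda(x)$ is attained at some point $p$. If $p=x$, then $F(x)+\lambda\rho_x$ supports $F_\lambda$ from above at $x$. If $p\ne x$, take $y\neq x$ close to $x$ on a minimizing geodesic from $x$ to $p$. Then $F(p)+\frac\lambda2(d(\cdot,y)+d(y,p))^2$ is a smooth upper support at $x$, with nonzero gradient.

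If $F_\lambda$ were convex, these upper supports would make it differentiable, hence constant. This forces $p=x$ for every $x$, so $F=F_\lambda$ would be constant. ∎

## 7. FINAL REMARKS

Theorem 4.1 applies to many manifolds that carry nonconstant convex functions. Let $M$ be the interior of a compact manifold with nonempty boundary, and give it conical ends $dr^2+r^2g_0$. Then $r^2$ has positive definite Hessian outside a compact set. This is an open condition in $\mathcal M$, so every nearby metric has a nonconstant convex function with compact minimizer set.

For such metrics one cannot in general reduce to Theorem 2.1 by adding a small strongly convex function. A globally strongly convex function would yield a proper one, and $M$ would then be diffeomorphic to $\mathbb R^n$.

Our results concern the existence of regularizations. They do not give an efficient way to compute one, nor a new convergence theorem for the algorithm of [7]. When the minimizer set is empty or noncompact, we have proved approximation only on bounded open sets. We do not know whether, for a generic metric, the approximating functions can then be defined on all of $M$.
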